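\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}[1]{\langle #1\rangle}
\newcommand{\joint}{\textsc{Joint}}

\title{Instance-Optimal Online Differentially Private Selection:\\ Joint Accuracy, One Answer at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint exponential mechanism for private top-$k$ selection draws all of its answers at once. When the scores have large gaps, it is far more accurate than selecting items one by one. However, it needs every score in advance, which rules out greedy algorithms and interactive analysts.

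We give an $\eps$-differentially private mechanism that answers $T$ adaptively chosen selection queries, each with at most $d$ candidates, as they arrive and in nearly linear time. On every instance, its error is within a constant factor and an additive $O(1/\eps)$ of the best offline $(\eps/\kappa)$-private mechanism, where $\kappa=O(\log(T\log d))$. This holds even if the offline mechanism knows the scores up to relabeling. We also determine the full trade-off: when $\log d\le T^{O(1)}$, an error factor of $K$ is attainable with $\kappa=\Theta(1+\log T/\log K)$ and no less. As an application, we obtain a top-$k$ algorithm that adapts to the gaps and takes expected time $O(d+k\log^2 d)$ after sorting, independently of $\eps$.
\end{abstract}

\section{Introduction}

Choosing a candidate with a high score is a basic step in data analysis, and it is seldom done only once. A top-$k$ list consists of $k$ such choices. Greedy coverage, decision tree induction and labeling by vote make many of them, and later questions may depend on earlier answers. We study such sequences under differential privacy~\cite{DMNS06}. The error of an answer is the amount by which its score falls short of the best available score.

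The standard method, known for top-$k$ as \emph{peeling}~\cite{BLST10,DR19}, gives each of $T$ rounds a budget of $\eps/T$. Its error can grow linearly in $T$ even on easy inputs. The \joint{} mechanism of Gillenwater, Joseph, Mu\~noz Medina and Ribero~\cite{GJMR22} instead draws a whole top-$k$ list from one exponential mechanism, whose loss is the worst error in the list. Wu and Zhang~\cite{WZ24} implement a pruned version of it for $d$ items in time $O(d+k^2\ln d/\eps)$. They attribute its advantage on data with large gaps to the fact that it does not split its budget among rounds.

A joint draw requires all scores before the first answer is given. For a greedy algorithm, this means the scores along exponentially many possible executions. For a human analyst, the future scores are not available at all.

\begin{quote}\it
Research Question: Does the accuracy of a joint mechanism require joint sampling, or can it be attained while committing to each answer as the query arrives?
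\end{quote}

\paragraph{Our Contributions.}
We answer this question for pure differential privacy. Let $\OPT_\eps$ be the smallest maximum error of an $\eps$-private mechanism that sees all the queries at once and is designed for the given scores, lacking only their labels (Definition~\ref{def:opt}).

\begin{itemize}
\item We give an online $\eps$-private mechanism with error
\[
32\cdot\OPT_{\eps/\kappa}+O\big(\ln(2/\beta)/\eps\big),\qquad \kappa=O(\log(T\log d)),
\]
with probability $1-\beta$, on every dataset and against every adaptive analyst. The bound holds for all prefixes of the interaction at once. The running time is nearly linear in the number of scores (Theorem~\ref{thm:main}).

\item We show that the factor $\log T$ is necessary. More generally, if the error may be $K$ times the optimum, the best possible $\kappa$ is $\Theta(1+\log T/\log K)$ whenever $\log d\le T^{O(1)}$ (Theorem~\ref{thm:price}). In particular, at constant $\kappa$, every online mechanism loses a factor $T^{\Omega(1)}$ in error on some instance.

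\item We derive a peeling algorithm for top-$k$ with expected time $O(d+k\log^2d)$ after sorting (Theorem~\ref{thm:topk}). Its error depends on the number of nearly optimal lists, in place of the number of all lists in the bound of~\cite{WZ24}. Under approximate privacy, it also gains the square-root saving of advanced composition.
\end{itemize}

For example, consider $T$ comparisons between two candidates, with gaps $8\kappa i/\eps$ for $i=1,\dots,T$, presented in an unknown order. Splitting the budget evenly gives error $\Omega(T/\eps)$ with constant probability. Here $\OPT_{\eps/\kappa}=0$, so our error is $O(1/\eps)$.

The mechanism answers each query with a candidate that lies within a hidden radius of the best one. One exponential random variable, shared by all rounds, perturbs this radius. A round then costs privacy only if some candidate's distance from the best is \emph{comparable} to the radius. Candidates that are much closer or much farther are free. The radius grows, with bounded sensitivity, when too much cost accumulates at some scale, and a packing argument shows that offline mechanisms must then fail at that scale too. Our results are theoretical, and we have not optimized the constants.

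\paragraph{Organization.}
Sections~\ref{sec:problem} and~\ref{sec:prelim} give the model and the background. Section~\ref{sec:algorithm} presents the mechanism, Section~\ref{sec:price} the trade-off, and Section~\ref{sec:topk} the top-$k$ algorithm. Section~\ref{sec:related} discusses earlier work.

\section{Problem Description}\label{sec:problem}

Datasets come from a set with a symmetric neighboring relation $x\sim x'$. The main example is the voting model of~\cite{GJMR22,WZ24}. There a dataset is a histogram of nonnegative integers, and a neighbor is obtained by adding or subtracting a $0/1$ vector.

A \emph{selection query} $q$ consists of a finite set $Y$ of candidates and real scores $q(x,y)$, with $|q(x,y)-q(x',y)|\le1$ whenever $x\sim x'$. On a fixed dataset, define the \emph{gap} of a candidate and the number of candidates with gap at most $r\ge0$:
\[
g(y)=\max_{y^*\in Y}q(x,y^*)-q(x,y),\qquad m(r)=|\{y\in Y:g(y)\le r\}|.
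\]
Primes denote the same quantities on a neighbor $x'$. We have $|g(y)-g'(y)|\le2$, and hence $m'(r)\le m(r+2)$.

In round $t$, an analyst who has seen $y_1,\dots,y_{t-1}$ submits a query $q_t$. An \emph{online mechanism} replies with $y_t\in Y_t$ and incurs error $g_t(y_t)$.

\begin{definition}[Privacy~\cite{DMNS06}]
An online mechanism is $(\eps,\delta)$-DP if, for every analyst, every number of rounds, all $x\sim x'$ and every set $E$ of transcripts,
$\Pr_x[E]\le e^\eps\Pr_{x'}[E]+\delta$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

We may fix the analyst's coins, since the inequality is preserved under averaging. Throughout, $0<\eps\le1$ and $0\le\delta\le1/2$.

\emph{Benchmark.} Evaluating $q_1,\dots,q_t$ on $x$ gives an \emph{array} of $t$ score vectors. Two arrays of the same shape are neighbors if corresponding entries differ by at most $1$. An \emph{offline mechanism} maps an array to a random element of $Y_1\times\dots\times Y_t$. A \emph{relabeling} of an array permutes the entries within each vector.

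\begin{definition}\label{def:opt}
$\OPT_\eps(t)$ is the infimum of the $r\ge0$ for which some $\eps$-DP offline mechanism has the following property: on every relabeling of the array of $q_1,\dots,q_t$, with probability at least $1/2$, all $t$ answers have gap at most $r$.
\end{definition}

The offline mechanism may be designed for this one array. Some condition such as relabeling is needed, since otherwise it could ignore its input and print the correct answers. For an adaptive analyst, $\OPT_\eps(t)$ refers to the queries actually asked. The benchmark sees only scores. It does not use relations among the queries as functions of the data, such as one query being a copy of another.

Running times count arithmetic operations on real numbers, including logarithms, exponentials, floors and uniform random draws.

\section{Preliminaries}\label{sec:prelim}

\subsection{Offline Mechanisms}

The loss $\max_i g_i(y_i)$ has sensitivity $2$. The exponential mechanism with this loss is the analogue of \joint{} for a sequence of selections, and it is one of the competitors in Definition~\ref{def:opt}.

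\begin{fact}[\cite{MT07}]\label{fact:em}
The offline mechanism that outputs $(y_1,\dots,y_t)$ with probability proportional to $\exp(-\eps\max_i g_i(y_i)/4)$ is $\eps$-DP.
\end{fact}

The next lemma limits every competitor. It is a standard packing argument~\cite{HT10}.

\begin{lemma}\label{lem:packing}
If $\OPT_{\eps'}(t)<r\le R$, then $\displaystyle\sum_{i\le t}\ln\frac{m_i(R)}{m_i(r)}\le\eps'\lceil R\rceil+\ln2$.
\end{lemma}

\begin{proof}
Take an offline mechanism that witnesses $\OPT_{\eps'}(t)<r$. For each $i$ independently, apply a uniformly random permutation to the scores of the $m_i(R)$ candidates with gap at most $R$. Call an output \emph{good} if all its gaps are at most $r$ after this relabeling. No score moves by more than $R$. By group privacy, the output on the \emph{original} array is therefore good with probability at least $e^{-\eps'\lceil R\rceil}/2$. That output is independent of the permutations, so it is good with probability at most $\prod_i m_i(r)/m_i(R)$.
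\end{proof}

The same proof, with $2\eps'$ in place of $\eps'$, applies to competitors that are private only in the voting model.

\subsection{R\'enyi Divergence}

For distributions $P,P'$ on a finite set and $\alpha>1$, let
\[
D_\alpha(P\|P')=\frac1{\alpha-1}\ln\E_{y\sim P}\Big[\Big(\frac{P(y)}{P'(y)}\Big)^{\alpha-1}\Big]
\ \le\ D_\infty(P\|P')=\max_{y:P(y)>0}\ln\frac{P(y)}{P'(y)}.
\]
To treat pure and approximate privacy together, we fix an order $\alpha$ and a cost function $\varphi$:
\[
\begin{array}{lll}
\delta=0: & \alpha=\infty, & \varphi_s(\lambda)=\lambda;\\[2pt]
\delta>0: & \alpha=2+4\ln(1/\delta)/\eps, & \varphi_s(\lambda)=\min\{\lambda,\ \alpha(\lambda+\lambda^2)/s\}.
\end{array}
\]
In both cases, $\varphi_s(\lambda)$ is nondecreasing in $\lambda\ge0$ and nonincreasing in $s>0$.

\section{Algorithm}\label{sec:algorithm}

For $T,d\ge2$, write $\Lambda=2T\ln d$. Our main result is the following.

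\begin{theorem}\label{thm:main}
There are a $\kappa=O(\ln\Lambda)$ and an $\eps$-DP online mechanism with the following guarantee. For every dataset, every analyst asking at most $T$ queries with at most $d$ candidates each, and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
g_t(y_t)\le32\cdot\OPT_{\eps/\kappa}(t)+O\Big(\frac{\ln(2/\beta)}{\eps}\Big)\qquad\text{for all }t.
\]
Queries with $N$ candidates in total are answered in time $O(N\log(2N))$ and space $O(N)$.
\end{theorem}

\emph{Road map.} Algorithm~\ref{alg:main} has three parts. Section~\ref{sec:round} constructs a sampler for one round at a given radius. Section~\ref{sec:hidden} shows how the shared variable $Z$ makes a sequence of such rounds private. Section~\ref{sec:radius} chooses the radii, and Section~\ref{sec:proof} sets the parameters.

\begin{algorithm}[h]
\caption{Online selection with a hidden radius}\label{alg:main}
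\begin{algorithmic}[1]
\Require Dataset $x$; base scale $s_0\ge40$; capacities $b_0,b_1,\dots>0$ with $b_j\to\infty$
\State Draw $Z$ from the exponential distribution with mean $40/\eps$, and keep it secret
\For{$t=1,2,\dots$}
\State Receive $q_t$ and compute $\rho_t$ by Equation~\eqref{eq:rho}
\State Output $y_t$ with probability proportional to the weights~\eqref{eq:weights} at radius $R_t=\rho_t+Z$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{One Round}\label{sec:round}

A \emph{profile} of a query is a pair $L,U$ of bounded nondecreasing functions on $[0,\infty)$, depending on the dataset, such that $L\le\ln m\le U$ and
\begin{equation}\label{eq:shift}
L'(r)\le L(r+2),\qquad U'(r)\le U(r+2)\qquad\text{for all }x\sim x'\text{ and }r\ge0.
\end{equation}
We use $L=U=\ln m$ everywhere except in Section~\ref{sec:topk}, where a coarser profile saves time.

Write $\clip v=\min\{1,\max\{0,v\}\}$. At radius $R$, define
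\[
u(y)=\log_2\max\{1,g(y)/R\},\qquad
\ell=\int_3^4U(2^vR)\,dv-\int_{-1}^0L(2^vR)\,dv .
\]
The sampler outputs $y$ with probability proportional to
\begin{equation}\label{eq:weights}
w(y)=e^{-\ell\clip{u(y)}}\cdot\clip{2-u(y)}^2 .
\end{equation}
The weight is $1$ for gaps up to $R$, falls to $e^{-\ell}$ at gap $2R$, and reaches $0$ at gap $4R$. So \emph{the error is always less than $4R$}. The factor $e^{-\ell}$ ensures that little probability lies near the cutoff, however many candidates are there. The averaging in $\ell$ makes this factor stable.

The \emph{load} of the query at radius $R$ is
\[
\lambda=U(32R)-L(R/2).
\]
For the profile $\ln m$, the load is zero unless some gap lies in $(R/2,32R]$. Let $C_1=120\cdot58^2$.

\begin{lemma}\label{lem:round}
Let $x\sim x'$, $R\ge40$ and $R'\in[R+4,R+36]$. Let $P$ be the output distribution on $x$ at radius $R$, and $P'$ the one on $x'$ at radius $R'$. If $\lambda$ is the load on $x$ at radius $R$, then
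\[
D_\infty(P\|P')\le348\,\lambda/R\qquad\text{and}\qquad D_\alpha(P\|P')\le C_1\,\varphi_R(\lambda)/R .
\]
\end{lemma}

\begin{proof}
Let $u',\ell',w'$ refer to $x'$ and $R'$. Put $\eta=\log_2(1+40/R)\le\min\{1,58/R\}$. For every $v\ge-1$,
\begin{equation}\label{eq:sandwich}
2^vR+2\le2^vR',\qquad 2^vR'+2\le2^{v+\eta}R .
\end{equation}

\emph{The exponential factor.} By~\eqref{eq:shift} and~\eqref{eq:sandwich}, each $H\in\{L,U\}$ satisfies $H(2^vR)\le H'(2^vR')\le H(2^{v+\eta}R)$. Integrating, for $a\ge-1$,
\[
0\le\int_a^{a+1}\big(H'(2^vR')-H(2^vR)\big)\,dv\le\eta\,\big(H(2^{a+2}R)-H(2^aR)\big).
\]
For $(H,a)=(U,3)$ and for $(H,a)=(L,-1)$, the right side is at most $\eta\lambda$. Hence $|\ell'-\ell|\le\eta\lambda$. Monotonicity also gives
\begin{equation}\label{eq:ell}
0\le\ln\frac{m(8R)}{m(R)}\le\ell\le\lambda .
\end{equation}
For each candidate, \eqref{eq:sandwich} gives $g'\le2^uR+2\le2^uR'$ and $g\le2^{u'}R'+2\le2^{u'+\eta}R$. Thus $u-\eta\le u'\le u$, and so $|\ell'\clip{u'}-\ell\clip u|\le2\eta\lambda$. The intermediate weights $\tilde w=e^{-\ell\clip u}\clip{2-u'}^2$ therefore satisfy
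\begin{equation}\label{eq:tilde}
w\le\tilde w,\qquad e^{-2\eta\lambda}\,\tilde w\le w'\le e^{2\eta\lambda}\,\tilde w .
\end{equation}

\emph{The cutoff.} Let $W,\tilde W,W'$ be the sums of $w,\tilde w,w'$. The weights $w$ and $\tilde w$ agree outside $S=\{y:1<u(y)<3\}$. On $S$ we have
\begin{equation}\label{eq:cutoff}
0\le\sqrt{\tilde w}-\sqrt w\le\eta e^{-\ell/2},\qquad \tilde w-w\le2\eta e^{-\ell}.
\end{equation}
Since $W\ge m(R)$, Equation~\eqref{eq:ell} gives
\begin{equation}\label{eq:mass}
e^{-\ell}|S|\le e^{-\ell}\big(m(8R)-m(R)\big)\le(1-e^{-\ell})\,m(R)\le\lambda W .
\end{equation}
Hence $\tilde W\le(1+2\eta\lambda)W$. Whenever $w(y)>0$,
\[
\frac{P(y)}{P'(y)}=\frac{w(y)}{w'(y)}\cdot\frac{W'}{\tilde W}\cdot\frac{\tilde W}{W}\le e^{6\eta\lambda}.
\]
This proves the first bound, and the second when $\alpha=\infty$. Finite $\alpha$ is treated in Appendix~\ref{app:proofs}.
\end{proof}

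\subsection{Hiding the Radius}\label{sec:hidden}

Lemma~\ref{lem:round} bounds the divergence in only one direction, from the smaller radius to the larger. This is enough, because the privacy inequality is proved separately for each \emph{ordered} pair $(x,x')$, and we can always give $x'$ the larger radius.

\begin{lemma}\label{lem:hidden}
Let $\rho_t\ge40$ be any function of the dataset and of $q_1,\dots,q_t$ that changes by at most $16$ between neighboring datasets. Answer query $t$ at radius $R_t=\rho_t+Z$, where $Z$ is exponential with mean $40/\eps$, and let $\lambda_t$ be its load at this radius. Suppose that
\begin{equation}\label{eq:budget}
\sum_t\frac{\varphi_{R_t}(\lambda_t)}{R_t}\le\frac{\eps}{4C_1}
\end{equation}
for every dataset, every value of $Z$, and every transcript that has positive probability given these. Then the mechanism is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
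Fix $x\sim x'$ and $z\ge0$. Let $P_z$ be the distribution of the transcript on $x$ given $Z=z$, and $P'_{z+20}$ the one on $x'$ given $Z=z+20$. After a common prefix of answers, the two runs face the same query, and $R'_t-R_t\in[4,36]$. By Lemma~\ref{lem:round}, the two distributions of the next answer have divergence $D_\alpha$ at most $e_t=C_1\varphi_{R_t}(\lambda_t)/R_t$. This number is determined by the prefix, and $\sum_te_t\le\eps/4$ on the support of $P_z$.

If $\delta=0$, multiplying over the rounds gives $P_z\le e^{\eps/4}P'_{z+20}$.

If $\delta>0$, we argue as for a R\'enyi filter~\cite{FZ21}. Let $X_t$ be the ratio of the two conditional probabilities of $y_t$. Under $P_z$, the products $\prod_{i\le t}(X_ie^{-e_i})^{\alpha-1}$ form a supermartingale starting at $1$. So $\E[(\prod_tX_t)^{\alpha-1}]\le e^{(\alpha-1)\eps/4}$. By Markov's inequality, $\prod_tX_t>e^{\eps/2}$ has probability at most $e^{-(\alpha-1)\eps/4}\le\delta$.

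In both cases, $P_z(E)\le e^{\eps/2}P'_{z+20}(E)+\delta$ for every $E$. The density of $Z$ at $z$ is $e^{\eps/2}$ times its density at $z+20$. Integrating over $z\ge0$ completes the proof.
\end{proof}

\subsection{Choosing the Radius}\label{sec:radius}

We need radii that satisfy~\eqref{eq:budget} on every dataset and have constant sensitivity. Doubling the radius whenever a counter overflows would violate the second requirement. We instead measure \emph{how far} the data is from fitting within each capacity.

Let $s_j=2^js_0$ for $j\ge0$. A radius $R$ \emph{lies at scale} $j$ if $s_j\le R<2s_j$. For $r\in[0,s_j/4]$, define
\[
F_{t,j}(r)=\sum_{i\le t}\varphi_{s_j}\big(U_i(65s_j-r)-L_i(s_j/4+r)\big).
\]
This is the cost of the gaps in the window $(s_j/4,65s_j]$, after trimming $r$ from both ends. It is nonincreasing in $r$ and nondecreasing in $t$. Scale $j$ is \emph{overloaded} at time $t$ if $F_{t,j}(0)>b_j$. Set
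\begin{equation}\label{eq:rho}
\theta_{t,j}=\inf\Big(\{r\in[0,s_j/4]:F_{t,j}(r)\le b_j\}\cup\{s_j/4\}\Big),\qquad
\rho_t=s_0+8\max_j\theta_{t,j}.
\end{equation}
Since $b_j\to\infty$, only finitely many $\theta_{t,j}$ are nonzero at any time. Note that $\rho_t$ is nondecreasing in $t$.

\begin{lemma}\label{lem:radius}
The following hold for any bounded nondecreasing functions $L_i\le U_i$ that satisfy~\eqref{eq:shift}.
\begin{enumerate}
\item[(a)] $|\rho_t-\rho'_t|\le16$ on neighboring datasets.
\item[(b)] If $R\ge\rho_t$ lies at scale $j$, then $\sum_{i\le t}\varphi_{s_j}\big(U_i(64s_j)-L_i(s_j/2)\big)\le b_j$.
\item[(c)] If no scale is overloaded at time $t$, then $\rho_t=s_0$. Otherwise $\rho_t\le s_0+2s_j$, where $j$ is the largest overloaded scale.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:shift}, $F'_{t,j}(r+2)\le F_{t,j}(r)$ whenever $r+2\le s_j/4$. Together with the cap $\theta'_{t,j}\le s_j/4$, this gives $\theta'_{t,j}\le\theta_{t,j}+2$. The claim follows by symmetry.

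(b) We have $8\theta_{t,j}\le R<2s_j$, so $\theta_{t,j}<s_j/4$. Thus $F_{t,j}(r)\le b_j$ for some $r$, and hence $F_{t,j}(s_j/4)\le b_j$. The sum in the statement is at most $F_{t,j}(s_j/4)$.

(c) We have $\theta_{t,j}=0$ unless scale $j$ is overloaded, and $\theta_{t,j}\le s_j/4$ always.
\end{proof}

\begin{lemma}\label{lem:charge}
For any finite sequence of radii $R_t\ge\rho_t$, let $\mathcal V$ be the set of scales at which they lie. Then
\[
\sum_t\frac{\varphi_{R_t}(\lambda_t)}{R_t}\le\sum_{j\in\mathcal V}\frac{b_j}{s_j}.
\]
In particular, Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP whenever $\sum_jb_j/s_j\le\eps/(4C_1)$.
\end{lemma}

\begin{proof}
If $R_i$ lies at scale $j$, then $\lambda_i\le U_i(64s_j)-L_i(s_j/2)$. Apply Lemma~\ref{lem:radius}(b) to the last round whose radius lies at scale $j$. It shows that all rounds at this scale together contribute at most $b_j/s_j$. Privacy follows from Lemmas~\ref{lem:hidden} and~\ref{lem:radius}(a).
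\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Take $\delta=0$ and
\[
s_0=\frac{20C_1}{\eps},\qquad J=\lceil2\log_2\Lambda\rceil,\qquad
b_j=\begin{cases}2^{j/2}+2^j/J,&j<J,\\ 2^{j/2},&j\ge J.\end{cases}
\]
Since $\sum_j2^{-j/2}<4$, we have $\sum_jb_j/s_j\le5/s_0=\eps/(4C_1)$. So the mechanism is $\eps$-DP.

Let $\kappa=1320\,C_1J$ and $\eps'=\eps/\kappa=1/(66Js_0)$. Suppose that scale $j$ is overloaded at time $t$. Since $F_{t,j}(0)\le\Lambda$, we must have $j<J$. Therefore
\[
\sum_{i\le t}\ln\frac{m_i(65s_j)}{m_i(s_j/4)}>b_j\ge1+\frac{2^j}{J}=1+66\,\eps's_j>\ln2+\eps'\lceil65s_j\rceil .
\]
Lemma~\ref{lem:packing} now gives $s_j\le4\,\OPT_{\eps'}(t)$. By Lemma~\ref{lem:radius}(c), in every execution and every round,
\[
g_t(y_t)<4R_t\le4s_0+32\,\OPT_{\eps'}(t)+4Z .
\]
With probability $1-\beta$ we have $Z\le40\ln(1/\beta)/\eps$. This single event gives the bound for all $t$. The running time is established in Appendix~\ref{app:implementation}. \qed

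\medskip
\emph{Approximate privacy.} With $\delta>0$ and the same parameters, the mechanism is $(\eps,\delta)$-DP. Write $\lambda_{i,j}=\ln(m_i(65s_j)/m_i(s_j/4))$. Scale $j$ can then be overloaded at time $t$ only if
\[
\eps s_j=O\bigg(\min\Big\{J\sum_{i\le t}\lambda_{i,j},\ \Big(J\ln(1/\delta)\sum_{i\le t}(\lambda_{i,j}+\lambda_{i,j}^2)\Big)^{1/2}\Big\}\bigg),
\]
and the error is at most $4s_0+8s_j+4Z$ for the largest such $j$. We do not claim instance optimality against competitors with $\delta>0$.

\section{The Price of Answering Online}\label{sec:price}

For $K,\kappa\ge1$, call an $\eps$-DP online mechanism \emph{$(K,\kappa)$-competitive} if the following holds. For every dataset and every analyst asking at most $T$ queries with at most $d$ candidates each, with probability at least $0.99$,
\[
g_t(y_t)\le K\big(\OPT_{\eps/\kappa}(t)+1/\eps\big)\qquad\text{for all }t.
\]

\begin{theorem}\label{thm:price}
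There is an absolute constant $K_0$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $K\ge K_0$, there is a $(K,\kappa)$-competitive mechanism with $\kappa=O(1+\ln\Lambda/\ln K)$.
\item[(b)] Every $(K,\kappa)$-competitive mechanism has
$\displaystyle\kappa\ge\frac1{200}\Big\lfloor\frac{\ln(T/2)}{\ln(7K)}\Big\rfloor$.
This holds even for nonadaptive comparisons between two items in the voting model.
\end{enumerate}
Thus, for $K\ge K_0$ and $\ln d\le T^{O(1)}$, the best possible $\kappa$ is $\Theta(1+\ln T/\ln K)$.
\end{theorem}

For part (a), the radius jumps by factors of about $K$ and so visits fewer scales. The proof is in Appendix~\ref{app:proofs}. For part (b), the queries arrive in phases with rapidly growing gaps. An offline mechanism can spend its whole budget on the last phase. An online mechanism must treat every phase as if it were the last, and we show that these expenses add up.

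\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
Put
\[
n=\Big\lfloor\frac{\ln(T/2)}{\ln(7K)}\Big\rfloor,\qquad D=\lceil6K\rceil,\qquad \eps'=\eps/\kappa,\qquad a=\lceil32/\eps'\rceil,
\]
and assume $n\ge1$. Phase $p=1,\dots,n$ has $D^p$ queries, so there are at most $2D^n\le T$ in all. For a query $t$ in phase $p$, let $A_t=aD^p$. This query compares two new items, named $+1$ and $-1$, with $x_t$ and $A_t$ votes respectively. Our datasets are the integer points $x$ of the box $\mathcal B=\prod_t[0,2A_t]$.

\emph{Step 1: the mechanism is usually correct on the faces of $\mathcal B$.} Fix a query $t$ in phase $p$. Draw a uniform point of the face $x_t=2A_t$, or of the face $x_t=0$, and round it to the nearest integer point. Let $\nu(R)$ count those of the first $t$ queries whose two scores differ by at most $R$. Exactly $2^{\nu(R)}$ sequences of answers have all gaps at most $R$.

Let $r=4aD^{p-1}$. Group the outputs by the interval $(2^{i-1}r,2^ir]$ that contains their largest gap. The mechanism of Fact~\ref{fact:em} with parameter $\eps'$ then has error above $r$ with probability at most
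\[
\Delta=\sum_{i\ge1}2^{\nu(2^ir)}\,e^{-\eps'2^ir/8}.
\]
This bound is the same for all relabelings. So $\Delta\le1/2$ implies $\OPT_{\eps'}(t)\le r$.

Query $t$ and the earlier phases contribute at most $2D^{p-1}$ to $\nu(R)$. For $R\ge1$, each other query of phase $p$ contributes independently with probability at most $2R/A_t$. Hence $\E[2^{\nu(R)}]\le\exp(2D^{p-1}+2R/a)$. Using $\eps'/8\ge4/a$, we obtain
\[
\E[\Delta]\le\sum_{i\ge1}\exp\big(-(8\cdot2^i-2)D^{p-1}\big)<\frac1{200}.
\]
By Markov's inequality, $\OPT_{\eps'}(t)\le r$ with probability at least $0.99$. In that case
\[
K\big(\OPT_{\eps'}(t)+1/\eps\big)\le5KaD^{p-1}<A_t,
\]
while the wrong answer to query $t$ has gap $A_t$. So the online mechanism answers query $t$ wrongly with probability at most $0.02$, over the point and its own coins.

\emph{Step 2: extension to real points.} Two integer points of $\mathcal B$ at $\ell_\infty$ distance $b$ are joined by at most $b$ additions and $b$ removals of a voter. So all integer points give the same set of possible transcripts, and for each such transcript $y$, the function $x\mapsto\ln\Pr_x[y]$ is $2\eps$-Lipschitz in $\ell_\infty$. Extend it to $\mathcal B$ with the same constant by McShane's formula~\cite{McS34},
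\[
f_y(x)=\min_{x^*\in\mathcal B\text{ integer}}\big(\ln\Pr\nolimits_{x^*}[y]+2\eps\|x-x^*\|_\infty\big).
\]
Let $\pi_y(x)=e^{f_y(x)}/\sum_{y^*}e^{f_{y^*}(x)}$. This distribution agrees with the mechanism at integer points, and each $\ln\pi_y$ is $4\eps$-Lipschitz. Rounding a point therefore changes each probability by a factor of at most $e^{2\eps}\le e^2$.

Let $\mu_t(x)=\sum_yy_t\,\pi_y(x)$. Since $0.02e^2<0.15$, Step 1 shows that the average of $\mu_t$ is at least $0.7$ on the face $x_t=2A_t$ and at most $-0.7$ on the face $x_t=0$. Hence the average of $\partial\mu_t/\partial x_t$ over $\mathcal B$ is at least $0.7/A_t$.

\emph{Step 3: the expenses add up.} Lipschitz functions are differentiable almost everywhere. At almost every point of $\mathcal B$,
\[
\sum_t\frac{\partial\mu_t}{\partial x_t}=\sum_y\pi_y\sum_ty_t\,\frac{\partial\ln\pi_y}{\partial x_t}\le\sum_y\pi_y\,\|\nabla\ln\pi_y\|_1\le4\eps .
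\]
Each phase contributes $1/a$ to $\sum_t1/A_t$. Averaging over $\mathcal B$ gives $0.7\,n/a\le4\eps$. Since $a\le33\kappa/\eps$, we conclude that $n\le200\kappa$.
\end{proof}

The proof uses the guarantee for one $t$ at a time. It therefore also applies if errors are compared only with the final value $\OPT_{\eps/\kappa}(T)$, because the analyst can follow any prefix by queries with a single candidate.

\section{Top-$k$ Selection}\label{sec:topk}

Let $h$ be a histogram on $d\ge2$ items, with sorted entries $h_{(1)}\ge\dots\ge h_{(d)}$. For $t\le k\le d$, let
\[
n_t(r)=|\{i:h[i]\ge h_{(t)}-r\}|-(t-1).
\]
As in the counting arguments of~\cite{GJMR22,WZ24}, $\prod_tn_t(r)$ is the number of lists $(y_1,\dots,y_k)$ whose \joint{} loss $\max_t(h_{(t)}-h[y_t])$ is at most $r$. Define
\[
\Phi(r)=\min\bigg\{\sum_{t\le k}\ln n_t(r),\ \Big(\ln(1/\delta)\sum_{t\le k}\ln^2n_t(r)\Big)^{1/2}\bigg\},
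\]
where the second term is omitted when $\delta=0$. For top-$k$, the loads of all rounds can be bounded in advance. One radius then serves for the whole list, and the factor $\kappa$ disappears.

\begin{theorem}\label{thm:topk}
There are an absolute constant $c>0$ and an $(\eps,\delta)$-DP algorithm that outputs $k$ distinct items such that, for every $h$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\max_{t\le k}\big|h_{(t)}-h[y_t]\big|\le\sup\{r\ge0:\Phi(r)\ge c\,\eps r\}+O\Big(\frac{\ln(2/\beta)}{\eps}\Big).
\]
After sorting $h$, it takes expected time $O(d+k\log^2d)$ and space $O(d+k\log d)$.
\end{theorem}

The supremum is always $O(\min\{k,\sqrt{k\ln(1/\delta)}\}\cdot\ln d/\eps)$. A rank $t$ contributes nothing to $\Phi(r)$ when $h_{(t)}-h_{(t+1)}>r$. Sorting takes time $O(d)$ if the counts are polynomial in $d$, and $O(d\log d)$ in general.

\begin{proof}
Let $s_0=40/\eps$ and $b_j=\eps s_j/(4C_1)$. The functions $\bar L_t=0$ and $\bar U_t=\lceil\log_2n_t\rceil$ satisfy~\eqref{eq:shift}, since $n'_t(r)\le n_t(r+2)$. Compute $\rho=\rho_k$ from these $k$ pairs by~\eqref{eq:rho}, and put $R=\rho+Z$. In round $t$, the candidates are the items not yet chosen, with scores $h$. Sample at radius $R$, using the profile $L_t=0$, $U_t=\lceil\log_2m_t\rceil$.

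\emph{Privacy.} Let $M_t\ge h_{(t)}$ be the largest score remaining in round $t$. In any execution, every earlier item has score above $M_t-4R$. So for $r\ge4R$,
\[
m_t(r)=|\{i:h[i]\ge M_t-r\}|-(t-1)\le n_t(r).
\]
If $R$ lies at scale $j$, it follows that $\lambda_t\le\bar U_t(64s_j)$. By Lemma~\ref{lem:radius}(b), the sum in~\eqref{eq:budget} is at most $b_j/s_j=\eps/(4C_1)$. Lemmas~\ref{lem:radius}(a) and~\ref{lem:hidden} give privacy.

\emph{Error.} We have $h[y_t]>M_t-4R\ge h_{(t)}-4R$. Also, each of $y_1,\dots,y_t$ has score above $h[y_t]-4R$, because $y_t$ was available when it was chosen. Hence $h_{(t)}>h[y_t]-4R$, and the error is below $4R$.

Suppose that scale $j$ is overloaded, and put $r=65s_j$. The number $\bar U_t(r)$ is an integer and is at most $3\ln n_t(r)$. So $3\sum_t\ln n_t(r)>b_j$ and, if $\delta>0$, also $(18\alpha/s_j)\sum_t\ln^2n_t(r)>b_j$. Since $\alpha\le7\ln(1/\delta)/\eps$, these inequalities give $\Phi(r)\ge c\,\eps r$ with $c=1/(780C_1)$. Thus $8s_j$ is at most the supremum in the statement. Lemma~\ref{lem:radius}(c) and the tail bound on $Z$ complete the error bound. The implementation is in Appendix~\ref{app:implementation}.
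\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Comparison with \joint.}
The algorithms of~\cite{GJMR22,WZ24} first sample a loss value and then a uniform list with that loss. Computing the distribution of the loss is their expensive step, and it requires all the scores. We replace it by a stable radius plus one exponential variable, and we smooth the choice in each round to compensate. The algorithm of Theorem~\ref{thm:topk} therefore has a different output distribution from \joint{}, and larger constants. Its worst-case error for $\delta>0$, with the additive $\ln(1/\beta)$ term, was obtained earlier for unordered sets by Cohen et al.~\cite{CLNSS23}, who repeat the whole selection many times. Zhu and Wang~\cite{ZW22} use one large gap to release an unordered set.

\paragraph{Paying Only for Hard Queries.}
The sparse vector technique~\cite{DNRRV09} pays only for answers that differ from a default. Under approximate privacy, the between-thresholds test~\cite{BSU17}, stability-based prediction~\cite{BTT18} and target charging~\cite{CL23} pay only for uncertain queries. These three methods answer queries with large margins essentially for free. Lemma~\ref{lem:packing} rules this out under pure privacy, and our bound for $\delta>0$ does not subsume theirs. Under pure privacy, noise reduction~\cite{LNRWW17} and the adaptive sparse vector technique~\cite{DWZK19} spend less on easier queries. The large margin mechanism~\cite{CHS14} adapts a single selection to the number of nearly optimal candidates. To our knowledge, no earlier online mechanism for selection was shown to compete with the offline optimum on every instance.

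\paragraph{Instance Optimality and Online Release.}
Asi and Duchi~\cite{AD20} show that inverse sensitivity mechanisms are nearly instance-optimal for estimating a function given in advance. Competing with an algorithm that knows the input up to relabeling follows work on distribution learning~\cite{VV16}. Bun, Steinke and Ullman~\cite{BSU17} separate the offline, online and adaptive models of private query answering. Nikolov, Tang and Ullman~\cite{NTU26} and Nikolov and Tang~\cite{NT26} give online mechanisms for linear queries with polylogarithmic competitive ratios. Their benchmarks depend on the set of queries, whereas ours depends on the scores on the actual dataset.

\paragraph{Origins of the Techniques.}
Shifting one hidden variable to cover many rounds comes from the sparse vector technique and its generalization in~\cite{CLNSS23}. A shared random radius appears in the $K$-norm mechanism~\cite{HT10,SU16}. Dagan and Kur~\cite{DK22} use bounded noise to avoid a union bound over adaptive numerical queries. The quantity $\theta_{t,j}$ is in the spirit of the distances used in propose-test-release~\cite{DL09}. Step 3 of our lower bound is a pure-privacy relative of the derivative identity behind fingerprinting lemmas~\cite{SU17}.

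\begin{thebibliography}{99}\small
\bibitem{AD20} H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{BTT18} R. Bassily, O. Thakkar and A. Thakurta. Model-agnostic private learning. NeurIPS, 2018.
\bibitem{BLST10} R. Bhaskar, S. Laxman, A. Smith and A. Thakurta. Discovering frequent patterns in sensitive data. KDD, 2010.
\bibitem{BSU17} M. Bun, T. Steinke and J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.
\bibitem{CHS14} K. Chaudhuri, D. Hsu and S. Song. The large margin mechanism for differentially private maximization. NeurIPS, 2014.
\bibitem{CL23} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
\bibitem{CLNSS23} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os and U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.
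\bibitem{DK22} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
\bibitem{DWZK19} Z. Ding, Y. Wang, D. Zhang and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773, 2019.
\bibitem{DR19} D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.
\bibitem{DL09} C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DNRRV09} C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. STOC, 2009.
\bibitem{FZ21} V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS, 2021.
\bibitem{GJMR22} J. Gillenwater, M. Joseph, A. Mu\~noz Medina and M. Ribero. A joint exponential mechanism for differentially private top-$k$. ICML, 2022.
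\bibitem{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{LNRWW17} K. Ligett, S. Neel, A. Roth, B. Waggoner and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. NeurIPS, 2017.
\bibitem{McS34} E. J. McShane. Extension of range of functions. Bulletin of the AMS, 1934.
\bibitem{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{NT26} A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
\bibitem{NTU26} A. Nikolov, H. Tang and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
\bibitem{SU16} T. Steinke and J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
\bibitem{SU17} T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
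\bibitem{VV16} G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. STOC, 2016.
\bibitem{WZ24} H. Wu and H. Zhang. Faster differentially private top-$k$ selection: A joint exponential mechanism with pruning. arXiv:2411.09552, 2024.
\bibitem{ZW22} Y. Zhu and Y.-X. Wang. Adaptive private-$K$-selection with adaptive $K$ and application to multi-label PATE. AISTATS, 2022.
\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:round} for finite $\alpha$]
We already know that $D_\alpha\le D_\infty\le6\eta\lambda$. It remains to show that $D_\alpha\le120\,\alpha\eta^2(\lambda+\lambda^2)$ for $\alpha\ge2$. If $6\alpha\eta\lambda\ge1$, this follows from $6\eta\lambda\le36\alpha\eta^2\lambda^2$. So assume $6\alpha\eta\lambda<1$.

Let $\tilde P=\tilde w/\tilde W$. By~\eqref{eq:cutoff} and~\eqref{eq:mass},
\[
\big\|\sqrt P-\sqrt{\tilde P}\big\|_2\le\frac{2\,\|\sqrt w-\sqrt{\tilde w}\|_2}{\sqrt W}\le2\eta\sqrt\lambda .
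\]
By~\eqref{eq:tilde}, $\tilde P$ and $P'$ have the same support, and $|\ln(\tilde P/P')|\le4\eta\lambda$ on it. Thus $(\sqrt{\tilde P}-\sqrt{P'})^2\le4\eta^2\lambda^2\max\{\tilde P,P'\}$ pointwise, and these terms sum to at most $8\eta^2\lambda^2$. Combining the two bounds,
\[
\big\|\sqrt P-\sqrt{P'}\big\|_2^2\le16\,\eta^2(\lambda+\lambda^2).
\]
Let $X=P/P'$. Then $0\le X\le e^{1/\alpha}$ and $\E_{P'}[X]=1$. Taylor's theorem gives
\[
X^\alpha\le1+\alpha(X-1)+\tfrac e2\,\alpha(\alpha-1)(X-1)^2 .
\]
Moreover $(X-1)^2\le(1+e^{1/4})^2(\sqrt X-1)^2$, and $\frac e2(1+e^{1/4})^2<7.5$. Therefore
\[
\E_{P'}[X^\alpha]\le1+120\,\alpha(\alpha-1)\,\eta^2(\lambda+\lambda^2).
\]
Take logarithms and divide by $\alpha-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
Let $K_0=200C_1$ and $G=K/(100C_1)\ge2$. Take $\delta=0$ and define, in this order,
\begin{gather*}
s_0=\frac{20C_1G}{\eps},\qquad I=1+\lceil\log_G(3\Lambda^2)\rceil,\qquad\gamma=\frac{\eps}{144I},\\
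S_1=\max\Big\{2s_0,\ \frac2\gamma\ln\big(200(T+I)\big)\Big\},\qquad S_i=G^{i-1}S_1,\\
V=2I+\log_2(S_1/s_0),\qquad b_j=G\,(2^{j/2}+2^j/V).
\end{gather*}
Compute $\rho_t$ by~\eqref{eq:rho}. An overloaded scale has $2^j<\Lambda^2$, so $\rho_t\le3\Lambda^2s_0\le S_I$ always.

\emph{The mechanism.} Draw $Z$ as before, and keep a level $i$, initially $1$. On receiving query $t$, repeat the following while $i<I$: toss a coin that lands heads with probability
\[
\exp\big(-\gamma\max\{0,\,S_i+Z-\rho_t\}\big),
\]
increase $i$ on heads, and stop on tails. Then answer at radius $R_t=\rho_t+Z$ if $i=1$, and at radius $R_t=\max\{\rho_t,S_i\}+Z$ if $i\ge2$.

\emph{Few scales are visited.} When a query is answered at level $i$, we have $\rho_t\le S_i+Z$. For $i<I$ this holds because the last coin landed tails, and for $i=I$ it was shown above. So the radii used at a level $i\ge2$ lie in $[S_i+Z,\,2(S_i+Z)]$, which meets at most two scales. The radii used at level $1$ lie in $[s_0+Z,\,S_1+2Z]$, which meets at most $2+\log_2(S_1/s_0)$ scales. Hence at most $V$ scales are visited, for every value of $Z$. By Lemma~\ref{lem:charge}, the sum in~\eqref{eq:budget} is at most $5G/s_0=\eps/(4C_1)$.

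\emph{Privacy.} Include the coins in the transcript, and compare $(x,z)$ with $(x',z+20)$ as in Lemma~\ref{lem:hidden}. After a common prefix the levels agree, so $R'_t-R_t\in[4,36]$. The answers therefore contribute a factor of at most $e^{\eps/4}$ to the likelihood ratio. The quantity $S_i+Z-\rho_t$ is larger in the second run by an amount in $[4,36]$. So each tail contributes a factor of at most $1$, and each of the fewer than $I$ heads contributes at most $e^{36\gamma}$. The total is at most $e^{\eps/2}$, and shifting $Z$ costs another $e^{\eps/2}$.

\emph{Error.} Let $\kappa=1320\,C_1V$ and $\eps'=\eps/\kappa$. Then $b_j\ge1+66\eps's_j$. As in Section~\ref{sec:proof}, every scale overloaded at time $t$ has $s_j\le4\,\OPT_{\eps'}(t)$. By Lemma~\ref{lem:radius}(c), either $\rho_t=s_0$ or $\rho_t\le12\,\OPT_{\eps'}(t)$.

At most $T+I$ coins are tossed. A coin tossed when $\rho_t\le S_i/2$ lands heads with probability at most $e^{-\gamma S_1/2}\le1/(200(T+I))$. So with probability at least $0.99$, no such coin lands heads and $Z\le212/\eps$. Assume this event. If round $t$ is answered at a level $i\ge2$, then $\rho_t>S_{i-1}/2\ge s_0$, since $\rho_t$ is nondecreasing. Hence $S_i<2G\rho_t\le24G\cdot\OPT_{\eps'}(t)$. At every level, therefore,
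\[
g_t(y_t)<4R_t\le96G\cdot\OPT_{\eps'}(t)+4s_0+848/\eps\le K\big(\OPT_{\eps'}(t)+1/\eps\big).
\]

\emph{The value of $\kappa$.} Since $\ln G=\Theta(\ln K)$, we have $I=O(1+\ln\Lambda/\ln K)$. Also $S_1/s_0\le2+O(\ln^2\Lambda/G)$. If $G\ge\ln^2\Lambda$, then $\log_2(S_1/s_0)=O(1)$. Otherwise $I\ge\ln\Lambda/\ln\ln\Lambda$, while $\log_2(S_1/s_0)=O(1+\ln\ln\Lambda)$. In both cases $V=O(I)$.
\end{proof}

\section{Implementation Details}\label{app:implementation}

\subsection{Online Selection}

Sort the gaps of each query on arrival. The number $\ell$ is then an integral of a step function, and it and the weights take linear time to compute.

To maintain $\rho_t$, note that a candidate with gap $g$ lies in the window $(s_j/4,65s_j]$ for at most nine scales $j$. It leaves the trimmed window when $r$ passes its \emph{exit value} $\min\{g-s_j/4,\ 65s_j-g\}$. A query with no candidate in the window contributes nothing to $F_{t,j}$. For each scale with a nonempty window, we store:
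\begin{itemize}
\item the current value of $\theta_{t,j}$ and a heap of the exit values not yet passed;
\item for each query with a candidate in the window, the counts $m_i(65s_j-r)$ and $m_i(s_j/4+r)$ for $r$ just above $\theta_{t,j}$;
\item the resulting value of $F_{t,j}(r)$.
\end{itemize}
The counts of a new query are found by binary search, and its remaining exit values are added to the heap. While the stored sum exceeds $b_j$, we pop the smallest exit value, move $\theta_{t,j}$ to it, and update one count and the sum. Equal exit values are popped together, and we stop at the cap $s_j/4$.

Since $\theta_{t,j}$ never decreases, each candidate is inserted and removed at most nine times. The total time is $O(N\log(2N))$, and the space is $O(N)$.

\subsection{Top-$k$ Selection}

\paragraph{Computing the radius.}
The function $\bar U_t$ increases by one at each point $h_{(t)}-h_{(t+2^i)}$ with $i\ge0$ and $t+2^i\le d$. Sorting these $O(k\log d)$ points takes time $O(k\log^2d)$. Only the $O(\log d)$ scales with $b_j<k\lceil\log_2d\rceil$ can be overloaded. For each of them, one sweep through the sorted points gives $\theta_{k,j}$.

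\paragraph{Sampling an item.}
Keep the remaining items in a balanced tree with subtree sizes, built in time $O(d)$ from the sorted histogram. It supports deletion and access by rank in time $O(\log d)$. The jumps of $U_t$ are at the gaps of the remaining items of ranks $2^i+1$, so $\ell$ takes time $O(\log^2d)$ to compute.

Let $w_1\ge w_2\ge\cdots$ be the weights of the remaining items in rank order, padded with zeros. Propose each rank $p\in[2^i,2^{i+1})$ with probability proportional to $w_{2^i}$, and accept it with probability $w_p/w_{2^i}$. An accepted rank has exactly the required distribution. Monotonicity gives $\sum_i2^iw_{2^i}\le2\sum_pw_p$, so at most two proposals are needed in expectation. Each round thus takes expected time $O(\log^2d)$, which completes the proof of Theorem~\ref{thm:topk}.

\end{document}
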